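# A Tight Excitation Condition for Nonlinear LMS with Arbitrary Bounded Inputs and Most Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—For periodic inputs and small step sizes, Sethares reduced the local stability of LMS with nonlinear data and error functions to an eigenvalue test. We extend the test to every bounded input, for error functions differentiable at the origin. Each input determines a compact set of local excitation matrices. If their eigenvalues have positive real parts, then on any finite time interval, sufficiently small errors obey an exponential decay bound for all small step sizes outside a fixed number of octaves. The smallest real part is the exact rate for this property. The exceptional octaves may depend on the interval and cannot be removed: we construct an input that passes the test on every long window, yet makes the signed regressor algorithm diverge at every small step size. Local exponential stability does hold at all small step sizes if the update matrices have an autocorrelation. It also holds, with a random basin, for every input passing the test if the step size is randomized. For linear error functions the stability results are global, and a global version is given for Lipschitz error functions.**

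## I. Introduction

Many adaptive filters are obtained from the least mean square (LMS) algorithm by passing the regressor through a function $F$ and the error through a function $g$. Sethares [1] analyzed them for $t$-periodic inputs and small step sizes. The algorithm is locally exponentially stable if every eigenvalue of $g'(0)\sum_{k=1}^tF(X_k)X_k^T$ has positive real part, and unstable if one has negative real part. This paper determines what becomes of that test when the input is merely bounded.

The difficulty is that the matrices are not symmetric, so stability of each time average says little about a succession of different averages. The extensions known to us all add a hypothesis to deal with this. General averaging assumes that the averages converge uniformly in the starting time [2], [3]. Methods based on finite windows or frozen systems assume a shared Lyapunov function or some form of slow variation [4]–[7]. Stochastic treatments impose a model such as an ergodic or Markov input [8], [9].

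We give an eigenvalue condition that needs none of these hypotheses. On each finite time interval it guarantees decay for all small step sizes outside $K$ octaves, where $K$ does not depend on the interval. The condition is necessary and sufficient for this property and identifies its exact rate. If one scalar autocorrelation exists, the exceptional octaves do not depend on the interval, so every sufficiently small step size gives exponential stability. This case contains the stability theorem of [1]. For general inputs, a random step size removes the exceptions. These results are local unless $g$ is linear.

The reason can be seen from the curve traced by the partial sums of $F(X_k)X_k^T$. An algorithm with step size $\mu$ responds to pieces of this curve of duration about $1/\mu$. On a nearly straight piece it behaves like a time invariant system, and eigenvalues predict its behavior. A curve of bounded speed can bend appreciably, on average, at only a bounded number of scales. Hence only a bounded number of octaves of $\mu$ can defeat the prediction. The fact about curves is the quantitative differentiation principle of Dorronsoro [10] and Jones [11]; see also [12]. Our contribution is the stability theory built on it.

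Section II sets up the problem and Section III assembles the tools. Section IV contains the main theorem. Section V relates the condition to ordinary persistence of excitation and gives the counterexample. Section VI treats examples, and Section VII concludes.

## II. Problem Formulation

As in [1], the parameter error $W_k\in\mathbb R^N$ satisfies

$$W_{k+1}=W_k-\mu F(X_k)\,g(X_k^TW_k),\qquad k\ge0. \tag{2.1}$$

We assume that

a) the sequences $X_k$ and $F(X_k)$ are bounded;

b) $g(0)=0$, and $g$ is differentiable at $0$.

The input $X_k$ is a fixed sequence, unaffected by the algorithm. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Set

$$B_k=g'(0)F(X_k)X_k^T,\qquad \sigma(A)=\min_i\operatorname{Re}\lambda_i(A),$$

and fix $b>0$ with $\|B_k\|\le b$ for all $k$.

*Example 1 (Signed Regressor [5]):* $F$ is the componentwise signum, with $\operatorname{sgn}0=0$, and $g(e)=e$.

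*Example 2 (Cubed Data):* $F$ cubes each component, $g(e)=e$, and the input is a sample path of a bounded stationary ergodic process.

*Example 3 (Two-Slope Error):* $g$ is linear on each half line, with two different positive slopes. This violates b) and is handled in Section IV-D.

## III. Background

### A. Linearization

Write (2.1) as $W_{k+1}=(I-\mu B_k)W_k+\mu\zeta_k$. By a) and b), for each $\xi\in(0,b]$ there is $r(\xi)>0$ such that $|W_k|\le r(\xi)$ implies

$$|\zeta_k|\le\xi|W_k|,\qquad |W_{k+1}-W_k|\le2\mu b|W_k|. \tag{3.1}$$

If $g$ is linear, we take $r(\xi)=\infty$.

### B. Averaging

We use the standard near-identity change of variables [2], [3]. Given a matrix $A$ with $\|A\|\le b$ and a starting time $k_0$, let

$$G_k=\mu\sum_{i=k_0}^{k-1}(B_i-A),\qquad Y_k=(I+G_k)W_k .$$

Substitution gives

$$Y_{k+1}=(I-\mu A)Y_k+\mu AG_kW_k+\mu\zeta_k+G_{k+1}(W_{k+1}-W_k).$$

If (3.1) holds and $\|G_k\|,\|G_{k+1}\|\le\delta\le1/2$, then $|W_k|\le2|Y_k|$, and therefore

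$$Y_{k+1}=(I-\mu A)Y_k+\mu\omega_k,\qquad |\omega_k|\le(6b\delta+2\xi)|Y_k|. \tag{3.2}$$

### C. Straightness at Most Scales

A *window* $J$ is a finite set of consecutive times. Define

$$A_J=\frac1{|J|}\sum_{k\in J}B_k,\qquad D_J=\frac1{|J|}\max_{l\in J}\Big\|\sum_{k\in J,\ k\le l}(B_k-A_J)\Big\| .$$

Thus $D_J\le2b$ measures how far the partial sums on $J$ depart from a straight line. A window $R=\{k_0,\dots,k_0+n-1\}$ over which the algorithm operates will be called a *run*. Put

$$\Delta_j(R)=\frac1n\sum_{J\subset R,\ |J|=2^j}D_J^2 .$$

We say that $B_k$ *has an autocorrelation* if the scalar limit

$$\lim_{n\to\infty}\frac1n\sum_{k=k_0}^{k_0+n-1}\langle B_k,B_{k+l}\rangle \tag{3.3}$$

exists for each lag $l\ge0$. In that case let $\bar\Delta_j=\limsup_n\Delta_j(R)$, which does not depend on $k_0$. If each limit (3.3) is uniform in $k_0$, we instead let $\bar\Delta_j=\limsup_n\sup_{k_0}\Delta_j(R)$.

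The first assertion below is an elementary form of the estimates in [10], [11].

*Lemma 1:* Let $B_k$ be any sequence in a real Hilbert space with $\|B_k\|\le b$. Then $\sum_{j\ge0}\Delta_j(R)\le3b^2$ for every run $R$. If $B_k$ has an autocorrelation, then also $\sum_{j\ge0}\bar\Delta_j\le3b^2$.

*Proof:* Let $J$ have halves $J'$ and $J''$, and put $d=(A_{J'}-A_{J''})/2$. The sum of $B_k-A_J$ over an initial segment of $J$ equals a centered sum over an initial segment of one half, plus $ld$ for some $0\le l\le|J|/2$. Hence

$$D_J\le\tfrac12\max(D_{J'},D_{J''})+\tfrac12\|d\|.$$

Using $(u+v)^2\le\frac32u^2+3v^2$ and the parallelogram law,

$$D_J^2\le\tfrac38\big(D_{J'}^2+D_{J''}^2\big)+\tfrac34\Big(\tfrac12\|A_{J'}\|^2+\tfrac12\|A_{J''}\|^2-\|A_J\|^2\Big). \tag{3.4}$$

Set $B_k=0$ for all integers outside $R$. Let $u_j$ and $q_j$ be $1/n$ times the sums of $D_J^2$ and of $\|A_J\|^2$ over all integer intervals of length $2^j$. Then $\Delta_j(R)\le u_j$, and (3.4) gives

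$$u_j\le\tfrac34u_{j-1}+\tfrac34(q_{j-1}-q_j),\qquad u_0=0,\quad q_0\le b^2. \tag{3.5}$$

Summing over $1\le j\le p$ yields $\sum_{j\le p}u_j\le3b^2$ for every $p$.

For the second assertion, keep the original sequence and average (3.4) over the $n$ windows of length $2^j$ that start in $R$. The average of $\|A_J\|^2$ converges to a limit $q_j$, a finite linear combination of the limits (3.3). Taking upper limits gives (3.5) with $u_j=\bar\Delta_j$. In the uniform case, take the supremum over $k_0$ first. ∎

In particular, every run of length $n=2^{2p}$ contains a window with

$$|J|\ge2^p,\qquad D_J^2\le6b^2/p. \tag{3.6}$$

Indeed, some $j\in[p,2p)$ has $\Delta_j(R)\le3b^2/p$, and the run contains at least $n/2$ windows of length $2^j$.

## IV. Persistence of Excitation for Bounded Inputs

### A. The Condition

*Definition:* A *local excitation matrix* is a limit of averages $A_J$ along a sequence of windows with $|J|\to\infty$ and $D_J\to0$. Let $\mathcal M$ be the set of these matrices, and let

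$$\sigma_*=\min_{M\in\mathcal M}\sigma(M).$$

The set $\mathcal M$ is compact, and it is nonempty by (3.6). Our persistence of excitation condition is $\sigma_*>0$. Equivalently, there are $\alpha>0$, $L\ge0$ and $m_0\ge1$ such that

$$\sigma(A_J)\ge\alpha-LD_J\qquad\text{whenever }|J|\ge m_0. \tag{4.1}$$

To see this, note first that (4.1) implies $\alpha\le\sigma_*\le b$. Conversely, let $0<\alpha<\sigma_*$. By compactness and the continuity of $\sigma$, there are $\delta>0$ and $m_0$ such that $\sigma(A_J)\ge\alpha$ whenever $D_J\le\delta$ and $|J|\ge m_0$. Then (4.1) holds with $L=2b/\delta$.

### B. Decay Along a Run

For $0<\epsilon\le b$, define

$$\kappa=(b/\epsilon)^{N-1},\qquad T=\frac{1+\log\kappa}{\epsilon},\qquad H=12\kappa bT,\qquad r=r\Big(\frac{\epsilon}{4\kappa}\Big). \tag{4.2}$$

The $j$th *octave* is the interval of step sizes with $T\le\mu2^j<2T$.

*Lemma 2:* Let $\mu\le\epsilon/b^2$ lie in the $j$th octave. If $|W_k|\le r$ for all $k\in R$, then

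$$|W_{k_0+n}|\le\exp\Big\{8bT-\mu\sum_{J\subset R,\ |J|=2^j}\big(\sigma(A_J)-3\epsilon-HD_J\big)\Big\}|W_{k_0}|. \tag{4.3}$$

*Proof:* Since $\mu\le T$, we have $j\ge0$. Put $m=2^j$. We first show that crossing one window $J\subset R$ of length $m$ multiplies $|W|$ by at most

$$\exp\{-\mu m(\sigma(A_J)-3\epsilon-HD_J)\}. \tag{4.4}$$

Let $\delta=\mu mD_J$, so that $6\kappa b\delta\le HD_J$. If $\delta>1/2$, then $HD_J\ge3b$. The quantity (4.4) is then at least $e^{2b\mu m}$, and (3.1) suffices.

Suppose that $\delta\le1/2$. Take a Schur form $A_J=\Omega(\Lambda+\Gamma)\Omega^*$, with $\Omega$ unitary, $\Lambda$ diagonal and $\Gamma$ strictly upper triangular. Let

$$S=\operatorname{diag}\big(1,b/\epsilon,\dots,(b/\epsilon)^{N-1}\big)\,\Omega^*.$$

Then $|y|\le|Sy|\le\kappa|y|$ and $\|SA_JS^{-1}-\Lambda\|\le\epsilon$. Each eigenvalue $\lambda$ of $A_J$ satisfies

$$|1-\mu\lambda|\le1-\mu\sigma(A_J)+\mu^2b^2/2\le1-\mu\sigma(A_J)+\mu\epsilon/2 .$$

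Apply (3.2) from the start of $J$, with $A=A_J$ and $\xi=\epsilon/(4\kappa)$. Since $|S\omega_k|\le(HD_J+\epsilon/2)|SY_k|$, we obtain

$$|SY_{k+1}|\le\big[1-\mu(\sigma(A_J)-2\epsilon-HD_J)\big]|SY_k| .$$

At both ends of $J$ we have $G_k=0$, so $Y_k=W_k$. Returning to the Euclidean norm costs a factor $\kappa\le e^{\epsilon\mu m}$. This proves (4.4).

Now fix a residue modulo $m$. The windows $J\subset R$ of length $m$ that start in this residue class are adjacent, and they omit fewer than $2m$ points of $R$. By (3.1), the omitted steps cost at most $e^{8bT}$. Multiplying the bounds (4.4) gives one estimate for each residue. The geometric mean of these $m$ estimates is (4.3). ∎

### C. The Main Result

*Theorem:* Consider (2.1) under assumptions a) and b). In parts i)–iii), suppose that (4.1) holds, fix $0<\epsilon<\alpha/6$, and use (4.2) to set

$$\mu_0=\min(\epsilon/b^2,\,T/m_0),\qquad C=e^{10bT},\qquad K=3(b/\epsilon)^2(H+L)^2 .$$

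i) *Arbitrary inputs.* Each run $R=\{k_0,\dots,k_0+n-1\}$ has at most $K$ exceptional octaves. For every $\mu\le\mu_0$ outside them,

$$|W_{k_0+n}|\le Ce^{-(\alpha-4\epsilon)\mu n}|W_{k_0}|\qquad\text{if }|W_{k_0}|\le rC^{-1}e^{-\epsilon\mu n}. \tag{4.5}$$

ii) *Inputs with an autocorrelation.* If the limits (3.3) exist, there is a single set of at most $K$ exceptional octaves. For every other $\mu\le\mu_0$, and hence for every sufficiently small $\mu$, there is $C'=C'(\mu,k_0)$ such that

$$|W_{k_0+n}|\le C'e^{-(\alpha-4\epsilon)\mu n}|W_{k_0}|\quad\text{for all }n,\qquad\text{if }|W_{k_0}|\le r/C'. \tag{4.6}$$

If each limit (3.3) is uniform in $k_0$, then $C'$ does not depend on $k_0$.

iii) *Random step sizes.* There is a rule for drawing step sizes $\mu_k\le\mu_0$, with common mean $\bar\mu>0$, that depends only on $N,b,\alpha,L,m_0,\epsilon$ and has the following property. For each input satisfying (4.1), there is an almost surely finite $C''$ such that

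$$|W_k|\le C''e^{-(\alpha-6\epsilon)\bar\mu k}|W_0|\quad\text{for all }k,\qquad\text{if }|W_0|\le r/C''.$$

Moreover, $\Pr(C''>x)=O(x^{-\theta})$ for some $\theta>0$, uniformly over these inputs.

iv) *Tightness.* Let $c>\sigma_*$, and let $C,K,\mu_0>0$ be arbitrary. There are a run and an interval $[\mu_1,2^K\mu_1]\subset(0,\mu_0)$ of step sizes on which the Jacobian at $0$ of $W_{k_0}\mapsto W_{k_0+n}$ has spectral radius greater than $Ce^{-c\mu n}$.

If $\sigma_*<0$, there is also a fixed $r_1>0$ with the following property. For every $\rho>0$, the run and the interval can be chosen so that some initial error of norm $\rho$ leaves the ball of radius $r_1$, for every step size in the interval.

*Proof:* i) Let $\mu\le\mu_0$ lie in octave $j$, so that $2^j\ge m_0$. Let $R_l$ consist of the $l$ consecutive times starting at $k_0$. It contains at least $l-2^j$ windows of length $2^j$, and $\mu2^j\alpha\le2bT$. If $|W_k|\le r$ on $R_l$, then (4.1) and (4.3) give

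$$|W_{k_0+l}|\le C\exp\Big\{-(\alpha-3\epsilon)\mu l+\mu(H+L)\sum_{J\subset R_l,\ |J|=2^j}D_J\Big\}|W_{k_0}|. \tag{4.7}$$

Call $j$ exceptional if $(H+L)^2\Delta_j(R)\ge\epsilon^2$. By Lemma 1 there are at most $K$ such indices. For any other $j$ and any $l\le n$, the Cauchy–Schwarz inequality bounds the last term in the exponent by

$$\mu(H+L)n\sqrt{\Delta_j(R)}\le\epsilon\mu n.$$

Induction on $l$ shows that the iterates stay in the ball of radius $r$. Taking $l=n$ gives (4.5).

ii) Call $j$ exceptional if $(H+L)^2\bar\Delta_j\ge\epsilon^2$. Lemma 1 again allows at most $K$ such indices. For any other $j$, the last term in the exponent of (4.7) is at most $\epsilon\mu l$ for all $l$ beyond some $l_0$. For smaller $l$ it is at most $2b\mu(H+L)l_0$. The same induction gives (4.6). In the uniform case, $l_0$ does not depend on $k_0$.

iii) Let $q=\lceil K\rceil$, and take the $q$ largest numbers $\nu_j=T2^{-j}$ not exceeding $\mu_0$. Let $\bar\mu$ be their harmonic mean. Divide time into runs $R^{(0)},R^{(1)},\dots$ of length $n=\lceil10bT/(\epsilon\bar\mu)\rceil$. Independently for each run, use the step size $\nu_j$ with probability $\bar\mu/(q\nu_j)$.

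If $j$ is the index drawn for run $i$, set

$$U_i=10bT-\nu_jn\Big(\alpha-3\epsilon-(H+L)\sqrt{\Delta_j(R^{(i)})}\Big)+(\alpha-6\epsilon)\bar\mu n .$$

By (4.7), run $i$ multiplies $|W|$ by at most $e^{U_i-(\alpha-6\epsilon)\bar\mu n}$, provided the iterates stay in the ball of radius $r$. The $U_i$ are independent and uniformly bounded. By Lemma 1 and Cauchy–Schwarz,

$$\mathbb EU_i\le10bT-3\epsilon\bar\mu n+\bar\mu n(H+L)\sqrt{3b^2/q}\le-\epsilon\bar\mu n .$$

Hence $\mathbb Ee^{\theta U_i}\le1$ for some $\theta>0$ depending only on the listed constants. Let $U^*=\sup_{l\ge0}\sum_{i<l}U_i$. The maximal inequality for nonnegative supermartingales gives $\Pr(U^*>x)\le e^{-\theta x}$. Within a run, (3.1) limits growth to $e^{2b\mu_0n}$. The assertion follows by induction on $k$, with $C''=\exp(U^*+3b\mu_0n)$.

iv) Choose $M\in\mathcal M$ with $\sigma(M)=\sigma_*$, and a sequence of runs with $n\to\infty$, $D_R\to0$ and $A_R\to M$. Put $\mu=\tau/n$, where $\tau\in[\tau_0,2^K\tau_0]$. With $A=M$ in Section III-B,

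$$\|G_k\|\le\tau\big(D_R+\|A_R-M\|\big)\to0$$

uniformly over the run and over $\tau$. The Jacobian is the transition matrix of the linearized recursion, for which (3.2) holds with $\xi=0$. By Gronwall's inequality, its difference from $(I-\tau M/n)^n$ tends to zero. It therefore converges uniformly to $e^{-\tau M}$, whose spectral radius is $e^{-\tau\sigma_*}$. Choosing $\tau_0$ with $e^{(c-\sigma_*)\tau_0}>2C$ proves the first assertion.

Suppose that $\sigma_*<0$. Pick $\gamma\in(0,-\sigma_*)$ such that $Z=-M-\gamma I$ has no eigenvalue on the imaginary axis. Solving Lyapunov equations on the stable and unstable subspaces of $Z$ gives a symmetric $P$ with $Z^TP+PZ\succeq I$, such that $V(y)=y^TPy$ takes positive values. By (3.2),

$$V(Y_{k+1})\ge(1+2\gamma\mu)V(Y_k)+\mu\big[1-O(\mu+\delta+\xi)\big]|Y_k|^2. \tag{4.8}$$

Fix $\xi$ so small that the bracket is positive for all small $\mu$ and $\delta$, and let $r_1=\min(1,r(\xi))$. Start from $|W_{k_0}|=\rho$ with $V(W_{k_0})>0$. While $|W_k|\le r_1$, the value $V(Y_k)$ grows by a factor of at least $1+2\gamma\mu$ per step and stays below $4\|P\|r_1^2$. The trajectory must therefore leave the ball within $\tau_1/\mu$ steps, for some $\tau_1$ independent of $\mu$ and of the run. Take $\tau_0>\tau_1$. ∎

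*Remarks:*

a) Any $\alpha\in(0,\sigma_*)$ is admissible in (4.1). Parts i) and iv) therefore show that an estimate of the form (4.5), with a positive rate and boundedly many exceptional octaves, holds if and only if $\sigma_*>0$. The supremum of the possible rates is $\sigma_*$.

b) For a $t$-periodic input, $\mathcal M$ consists of the single matrix $M=t^{-1}\sum_{k=1}^tB_k$, and the limits (3.3) are uniform. Part ii) is then the stability assertion of [1]. Also $\|G_k\|\le2\mu bt$ for all $k$, so (4.8) holds without a time limit and gives instability at each small $\mu$. Both halves of the theorem of [1] are thus recovered.

c) For linear $g$ we have $r=\infty$, and i)–iii) are global. Otherwise the admissible ball in i) shrinks with the length of the run. It does not shrink in ii) or iii).

d) When $L=0$, so that every long window passes the eigenvalue test,

$$K=432\,(b/\epsilon)^{2N+2}\big(1+(N-1)\log(b/\epsilon)\big)^2 .$$

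This bound involves no period, mixing rate or rate of convergence of averages.

e) For nonperiodic inputs, iv) rules out stability that is uniform in $\mu$ and in the starting time. It does not assert Lyapunov instability at a fixed $\mu$.

When an autocorrelation exists, the test needs to hold only on average. Eigenvalue conditions in the mean were used in [6] together with a slow variation hypothesis. Here Lemma 1 replaces that hypothesis.

*Corollary 1:* Assume a) and b), let $B_k$ have an autocorrelation, and suppose that

$$\bar\sigma=\liminf_{j\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{J\subset[0,n),\ |J|=2^j}\sigma(A_J)>0 .$$

Then for each $c\in(0,\bar\sigma)$ and all sufficiently small $\mu$, the algorithm is locally exponentially stable at rate $c\mu$, with constants depending on $\mu$ and $k_0$.

*Proof:* Take $\epsilon=(\bar\sigma-c)/5$. Lemma 1 gives $\bar\Delta_j\to0$. So for every large $j$, the sum in (4.3) is at least $cn$ for all large $n$. Conclude as in ii). ∎

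### D. Large Errors and Nondifferentiable Error Functions

In this subsection, replace b) by the assumption that $g$ is globally Lipschitz with $g(0)=0$. Choose $b$ so that $|F(X_k)g(X_k^Tw)|\le b|w|$ for all $k$ and $w$.

The pairs $(X_k,F(X_k))$ lie in a compact set. Let $\phi_1,\phi_2,\dots$ be dense in the unit ball of the continuous functions on that set. Define $D_J$ and the autocorrelation from the $\ell^2$-valued sequence

$$B_k=b\big(2^{-i}\phi_i(X_k,F(X_k))\big)_{i\ge1}.$$

Let $\mathcal N$ be the set of weak limits of the empirical distributions of these pairs over windows with $|J|\to\infty$ and $D_J\to0$. Each $\pi\in\mathcal N$ defines a *frozen equation*

$$\dot w=-\int y\,g(x^Tw)\,d\pi(x,y). \tag{4.9}$$

*Corollary 2:* Suppose that all solutions of all frozen equations satisfy $|w(\tau)|\le C_0e^{-\alpha\tau}|w(0)|$, where $\alpha>0$. Then for each $0<\epsilon<\alpha/6$, parts i)–iii) hold with $r=\infty$. The constants and the random rule now depend on $g$ and the input. Conversely, if i) holds with $r=\infty$ and rate $c>0$, then the frozen equations satisfy such a bound for every $\alpha\in(0,c)$.

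*Proof:* Since $|\dot w|\le b|w|$, we have $\alpha\le b$. Choose $T$ with $C_0<e^{\epsilon T}$. We claim that there are $\delta>0$ and $m_0$ such that a window with $D_J\le\delta$, $|J|\ge m_0$ and $T\le\mu|J|\le2T$ multiplies $|W|$ by at most $e^{-(\alpha-3\epsilon)\mu|J|}$.

Otherwise there are violating windows $J_p$, step sizes $\mu_p$ and initial errors $w_p\ne0$, with $|J_p|\to\infty$ and $D_{J_p}\to0$. Pass to a subsequence along which

- $\mu_p|J_p|\to\tau$, and $w_p/|w_p|$ converges;
- the empirical distributions converge to some $\pi\in\mathcal N$;
- the functions $e\mapsto g(|w_p|e)/|w_p|$ converge locally uniformly to a Lipschitz function $h$.

Since $D_{J_p}\to0$, the empirical distribution on any subwindow occupying a fixed positive fraction of $J_p$ also tends to $\pi$. The trajectories $W_k/|w_p|$, interpolated with time step $\mu_p$, are bounded and equi-Lipschitz. Dividing time into short intervals shows that every uniform limit solves (4.9) with $h$ in place of $g$. This solution is unique.

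The solutions of (4.9) starting at $w_p$, divided by $|w_p|$, converge to the same limit. Its norm at time $\tau$ is therefore at most $C_0e^{-\alpha\tau}<e^{-(\alpha-3\epsilon)\tau}$. This contradiction proves the claim.

It follows that (4.4) holds for $\mu\le T/m_0$, with $\alpha$ in place of $\sigma(A_J)$ and $H=3b/\delta$. The rest of Lemma 2 and the proofs of i)–iii) now apply with $L=0$.

For the converse, choose $\tau_0>0$ with $Ce^{-c\tau_0}\le e^{-\alpha\tau_0}$, and take runs $R_p$ defining a given $\pi\in\mathcal N$. For large $p$, some step size $\tau_p/|R_p|$ with $\tau_p\in[\tau_0,2^{K+1}\tau_0]$ is not exceptional. Along a subsequence $\tau_p\to\tau$. The same limit argument, without rescaling, shows that the time $\tau$ map of (4.9) multiplies norms by at most $e^{-\alpha\tau}$. Iteration gives the bound with $C_0=\exp\{(b+\alpha)2^{K+1}\tau_0\}$. ∎

## V. Interpretation of the Excitation Condition

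We return to assumption b) and the matrices $B_k$. Ordinary persistence of excitation requires that, for some $m$ and $a>0$,

$$\sum_{k\in J}X_kX_k^T\succeq aI\qquad\text{whenever }|J|=m. \tag{5.1}$$

The next lemma extends [1, Lemma 1] to bounded inputs.

*Lemma 3:* If $\sigma_*>0$, then (5.1) holds. The converse is true when $F(X)=X$ and $g'(0)>0$.

*Proof:* If (5.1) fails, there are runs $R_p$ of length $2^{2p}$ and unit vectors $v_p$ with $\sum_{k\in R_p}(X_k^Tv_p)^2\le1$. Choose $J_p\subset R_p$ as in (3.6). Then $A_{J_p}v_p\to0$, so $\mathcal M$ contains a singular matrix and $\sigma_*\le0$. For the converse, the long averages are symmetric and uniformly positive definite. ∎

One might expect that the eigenvalue test on all long windows gives stability for every small $\mu$, since a small step size makes $I-\mu B_k$ vary slowly. This is false. The construction uses the familiar fact that switching between stable systems can cause instability [13], and realizes it with a tapped delay line.

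*Lemma 4:* For the signed regressor algorithm with $X_k=(x_k,x_{k-1},x_{k-2})^T$, there is a scalar input taking finitely many values such that

1) condition (4.1) holds with $L=0$;

2) the mean $\lim_n n^{-1}\sum_{k<n}B_k$ exists, and its eigenvalues have positive real parts;

3) for every sufficiently small $\mu$, the trajectory is unbounded for all $W_0$ outside a proper subspace.

*Proof:* For $0\le z\le1$, consider the Toeplitz matrix

$$A(z)=\begin{pmatrix}1&(2+z)/3&(2z-5)/9\\0&1&(2+z)/3\\(z-4)/4&0&1\end{pmatrix}.$$

The characteristic polynomial of $-A(z)$ is

$$\lambda^3+3\lambda^2+\Big(3-\frac{(5-2z)(4-z)}{36}\Big)\lambda+\frac{z(1-z)^2}{36}.$$

By the Routh–Hurwitz test, $\sigma(A(z))\ge0$. At $z=0$ and $z=1$, zero is a simple eigenvalue of $A(z)$ and the other two have positive real parts. The right and left null vectors are

$$u_0=v_0=(3,-2,3)^T,\qquad u_1=(4,-3,3)^T,\qquad v_1=(3,-3,4)^T.$$

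Thus $e^{-\tau A(i)}\to u_iv_i^T/(v_i^Tu_i)$ as $\tau\to\infty$. The spectral radius of $e^{-\tau A(1)}e^{-\tau A(0)}$ tends to

$$\frac{(v_1^Tu_0)(v_0^Tu_1)}{(v_0^Tu_0)(v_1^Tu_1)}=\frac{27\cdot27}{22\cdot33}=\frac{243}{242}>1 .$$

Fix $\tau_0$ such that this spectral radius exceeds one on $[\tau_0,2\tau_0]$.

We next realize these matrices by inputs. A *pulse* is a word

$$(\eta s_{-2},\ \eta s_{-1},\ h,\ \eta s_1,\ \eta s_2,\ 0,\ 0),\qquad s_i\in\{-1,0,1\},\quad h,\eta>0 .$$

In a concatenation of pulses preceded by zeros, the seven regressors of each pulse depend only on that pulse. Their matrices $B_k$ sum to a matrix with $(i,l)$ entry $hs_{l-i}+O(\eta)$, where $s_0=1$.

The entries of $36A(0)$ and $36A(1)$ are integers of modulus at most $36$. Each of these two matrices is therefore realized, up to $O(\eta)$, by $36$ pulses of height one. Append a pulse of height $36\beta$ whose other entries vanish. This gives words $\mathsf P_0,\mathsf P_1$ of equal length, over which the $B_k$ sum to $36\tilde A_i$, where

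$$\tilde A_i=A(i)+\beta I+O(\eta).$$

Choose $\beta>0$ small, and then $\eta>0$ small. We can arrange that $\sigma\ge\beta/2$ on the segment joining $\tilde A_0$ and $\tilde A_1$, and that $e^{-\tau\tilde A_1}e^{-\tau\tilde A_0}$ still has spectral radius above one on $[\tau_0,2\tau_0]$. For any concatenation of $\mathsf P_0$ and $\mathsf P_1$, each $A_J$ is within $O(1/|J|)$ of a fixed positive multiple of this segment. Hence 1) holds.

Let $\mathsf Q_j$ consist of $2^j$ copies of $\mathsf P_0$ followed by $2^j$ copies of $\mathsf P_1$. Let $E_j$ be the set of $\mu$ for which $\tau=36\mu2^j$ lies in $[\tau_0,2\tau_0]$. The transition matrix across $\mathsf Q_j$ is

$$\big(I-36\mu\tilde A_1+O(\mu^2)\big)^{2^j}\big(I-36\mu\tilde A_0+O(\mu^2)\big)^{2^j}=e^{-\tau\tilde A_1}e^{-\tau\tilde A_0}+o(1),$$

uniformly on $E_j$ as $j\to\infty$. So there are $j_0$ and $\chi>1$ such that, for $j\ge j_0$ and $\mu\in E_j$, its spectral radius is at least $\chi$ and $\mu b\le1/2$. These sets $E_j$ cover all sufficiently small step sizes.

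Take a sequence $j_1,j_2,\dots$ of integers at least $j_0$ in which each such integer occurs infinitely often. At stage $i$ of the input, repeat $\mathsf Q_{j_i}$ exactly $n_i$ times. Suppose this stage starts at time $t_i$. Each earlier step has an inverse of operator norm at most two. For $\mu\in E_{j_i}$, the transition matrix from time zero to the end of stage $i$ therefore has norm at least $\chi^{n_i}2^{-t_i}$.

Choose $n_i$ so that this exceeds $i$ and so that $n_i\ge i\,|\mathsf Q_{j_{i+1}}|$. The transition matrices are then unbounded for each small $\mu$. The initial errors with bounded trajectories form a subspace, which must be proper. This proves 3).

Finally, all the words $\mathsf Q_j$ give the same mean of $B_k$, a positive multiple of $\tilde A_0+\tilde A_1$. The word in progress occupies a vanishing fraction of the elapsed time. This proves 2). ∎

Thus the exceptional octaves in i) must be allowed to depend on the run. In ii), the existence of a mean cannot replace that of an autocorrelation. In iii), no sufficiently small constant step size can replace the random one.

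## VI. Examples

*Example 1 Revisited:* Parts i) and iii) apply globally to every concatenation of $\mathsf P_0$ and $\mathsf P_1$, although $\tilde A_0$ and $\tilde A_1$ have no common Lyapunov function. In particular, on the input of Lemma 4 the algorithm converges exponentially with probability one once the step size is randomized.

If the $0$–$1$ sequence labeling the words has an autocorrelation, so does $B_k$, because at each position within a word $B_k$ is an affine function of the label. Part ii) then gives global exponential convergence for every small constant step size.

The term $LD_J$ in (4.1) is needed for tightness. As in Lemma 4, choose two words of equal length that approximately realize the same positive multiple of

$$M=\begin{pmatrix}1&1&-1\\0&1&1\\-1/4&0&1\end{pmatrix}\qquad\text{and}\qquad M^T.$$

Here $\sigma(M)>0$, while $\det\frac12(M+M^T)=-13/64$. Change from one word to the other after words number $2,4,8,\dots$. Then there are windows of every large length, centered at a change, whose averages have a negative eigenvalue.

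However, the second half of any window has at most one change in its interior. So about a quarter or more of the window is an unbroken stretch of one kind. If $J$ is long and $D_J$ is small, $A_J$ is close to the mean on that stretch. Hence $\mathcal M$ consists of the two stable word means, and $\sigma_*>0$.

*Example 2 Revisited:* By the ergodic theorem, almost every sample path has an autocorrelation, and

$$\bar\sigma=\lim_{j\to\infty}\mathbb E\,\sigma(A_{[0,2^j)})=\sigma\big(\mathbb E[F(X_0)X_0^T]\big).$$

Corollary 1 gives almost sure exponential convergence for small $\mu$ whenever this number is positive. The familiar mean eigenvalue condition of the stochastic theory [8] thus follows from a statement about individual sequences.

*Example 3 Revisited:* Here no linearization exists, but Corollary 2 applies. For the alternating input above, $\mathcal N$ has two elements. The global form of i) therefore holds if and only if each of two piecewise linear equations (4.9) is exponentially stable. They need not share a Lyapunov function.

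## VII. Conclusions

For every bounded input and every error function differentiable at the origin, the local excitation matrices determine the exact rate at which small errors decay on finite runs, outside boundedly many octaves of step sizes. Such exceptions cannot be avoided in general. They are confined to finitely many fixed octaves when an autocorrelation exists, and they are removed by randomizing the step size. The explicit constants are large and have not been optimized. Slower forms of convergence when $\sigma_*=0$, and error functions discontinuous at the origin, are not treated.

## References

[1] W. A. Sethares, "Adaptive algorithms with nonlinear data and error functions," *IEEE Trans. Signal Processing*, vol. 40, 1992.

[2] E.-W. Bai, L.-C. Fu, and S. S. Sastry, "Averaging analysis for discrete time and sampled data adaptive systems," *IEEE Trans. Circuits Syst.*, vol. 35, 1988.

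[3] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*. Prentice-Hall, 1995.

[4] R. L. Kosut, B. D. O. Anderson, and I. M. Y. Mareels, "Stability theory for adaptive systems: Method of averaging and persistency of excitation," *IEEE Trans. Automat. Contr.*, vol. 32, 1987.

[5] W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, Jr., and R. R. Bitmead, "Excitation conditions for signed regressor least mean squares adaptation," *IEEE Trans. Circuits Syst.*, vol. 35, pp. 613–624, 1988.

[6] V. Solo, "On the stability of slowly time-varying linear systems," *Math. Contr., Signals, Syst.*, vol. 7, 1994.

[7] J. Peuteman and D. Aeyels, "Exponential stability of nonlinear time-varying differential equations and partial averaging," *Math. Contr., Signals, Syst.*, vol. 15, 2002.

[8] J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

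[9] C. K. Lauand, I. Kontoyiannis, and S. Meyn, "The case for and against fixed step-size: Stochastic approximation algorithms in optimization and machine learning," arXiv:2309.02944.

[10] J. R. Dorronsoro, "A characterization of potential spaces," *Proc. Amer. Math. Soc.*, vol. 95, 1985.

[11] P. W. Jones, "Rectifiable sets and the traveling salesman problem," *Invent. Math.*, vol. 102, 1990.

[12] J. Azzam and R. Schul, "A quantitative metric differentiation theorem," arXiv:1111.2561.

[13] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.
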